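# The Smallest Multi-Target Conjugate Prior for Gaussian Kinematic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized labeled multi-Bernoulli (GLMB) family is closed under multi-target prediction and update. We prove a converse for Gaussian kinematic models of order at least two (constant velocity, constant acceleration, and so on) in two or more dimensions. Survival and detection probabilities are constants in (0,1), and the clutter intensity is continuous and everywhere positive. Suppose there are no births and the initial tracks are independent Gaussians with distinct means and a common covariance. Then the long-run $L^1$ limits of the posterior, over all measurement histories, form exactly the closure of the Gaussian GLMBs with steady-state Kalman covariance. Every closed conjugate family containing that prior therefore contains all of these. With Poisson births of Gaussian mixture intensity, and integrable clutter decaying at most polynomially, the unlabeled posterior almost surely approximates any such mixture on nonempty sets infinitely often, up to a translation and the background of undetected targets. The histories involved are very large and very rare.**

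***Index Terms*—Random sets, Conjugate prior, Multi-target Bayes filter, Controllability, Tracking**

## I. INTRODUCTION

This paper asks how small a conjugate prior for multi-target tracking can be. For a single target the Gaussians are conjugate, and the result is the Kalman filter. For many targets, Vo and Vo found the GLMB family [1], [2], and Williams found the Poisson multi-Bernoulli mixture family [3]. Their relationship is described in [4], and later developments are surveyed in [5]. Both families consist of large mixtures. Simpler ones, such as the Poisson and labeled multi-Bernoulli families, are maintained only by approximating at every scan.

One may hope for an exact family in between, because the standard model has structure that a general mixture ignores:

- independence: targets move, die and are detected independently,
- anonymity: the sensor does not see labels,
- exclusion: targets interact only by being unable to share a measurement.

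This structure might force negative dependence, interactions of low order, or restrictions on how labels are permuted. Any such property preserved by the recursion would define a smaller conjugate prior. For some models such properties do exist (Section V).

Earlier work does not decide the question. The conjugacy theorems [1]–[4] show that certain families suffice. Results on truncation [6] and moment matching [7] concern the approximation of a given density. The theory of finite-dimensional filters [8], [9] leaves room for structured families of infinite dimension. To our knowledge, the set of posteriors that the multi-target recursion can produce has not been identified.

We identify its long-run limits for the kinematic models of Section II, with clutter possible everywhere. Without births, only two constraints persist from independent Gaussian tracks with a common covariance (Proposition 1). The posterior is a mixture of steady-state Kalman posteriors, and labels with identical priors remain exchangeable. Subject to these, every joint law of existence, identity and state is approached. This identifies the smallest closed conjugate family, although closure is demanded for only one fixed model. Proposition 2 gives an unlabeled, almost sure counterpart, up to translation, for Poisson births and heavy-tailed clutter.

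The view of a filter as a control system driven by its observations comes from the estimation algebra literature [10]. Encoding constraints by association conflicts is familiar from the hardness of three-dimensional matching [11]. The main new ingredient is a construction that routes the mass of a Gaussian prior along prescribed curves to prescribed posterior means (Lemma 3).

## II. BACKGROUND

### A. Kinematic Models

Fix a dimension $d\ge2$ and an order $r\ge2$. A state $x=(x^{(0)},\dots,x^{(r-1)})\in\mathbb X=(\mathbb R^d)^r$ lists the position and its first $r-1$ derivatives. Take the sampling period as the unit of time, and set

$$Hx=x^{(0)},\qquad (F^tx)^{(i)}=\sum_{j=0}^{r-1-i}\frac{t^j}{j!}\,x^{(i+j)} .$$

The transition law is $\mathcal N(Fx,Q)$ and the likelihood is $g(z|x)=\mathcal N(z;Hx,R)$. We assume $R\succ0$, $Q\succeq0$, and that the last diagonal $d\times d$ block $V$ of $Q$ is positive definite. The motion and measurement model in [1, Sec. V] is an example with $d=r=2$.

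The model is controllable, with $Q_k=\sum_{j=0}^{k-1}F^jQ(F^j)^\top\succ0$ for $k\ge r$. It is observable from any $r$ distinct scans, which we use in the following form.

**(O)** On a window of bounded length, if $|x_t-Fx_{t-1}|\le e$ throughout and $|Hx_t|\le e$ at $r$ distinct times, then $|x_t|=O(e)$ throughout.

For an integer $\tau$, put $D=\mathrm{diag}(I,\tau I,\dots,\tau^{r-1}I)$ and $\Lambda=\tau^{2r-1}$. Then $DF^tD^{-1}=F^{t/\tau}$. As $\tau\to\infty$, we have $D^{-1}\to H^\top H$, and a Riemann sum gives

$$\Lambda^{-1}DQ_\tau D\to\bar Q=\int_0^1F^s\,\mathrm{diag}(0,\dots,0,V)\,(F^s)^\top ds\succ0. \tag{1}$$

The matrix

$$HF^{-1}\bar QH^\top=V\int_0^1\frac{s^{r-1}(s-1)^{r-1}}{((r-1)!)^2}\,ds \tag{2}$$

is invertible.

We need two standard facts about the Kalman filter of a controllable and observable model [12, Ch. 4].

- After $k$ consecutive detections the covariance tends to a limit $P\succ0$. The convergence is uniform in the initial covariance, since the covariance is bounded after $r$ detections and the Riccati map is monotone.
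- The mean is updated by $b\mapsto A_kb+K_kz$, where $A_k=(I-K_kH)F$ is invertible. It tends to an invertible matrix $A$ of spectral radius less than one.

Write $\varphi_b=\mathcal N(b,P)$. For a measure $\eta$ on $\mathbb X$, let $\mathsf F\eta$ be its one-step prediction, and let $\mathsf G_z\eta=g(z|\cdot)\,\mathsf F\eta$. Norms and limits of measures are in total variation ($L^1$) unless stated otherwise.

**Lemma 1:** There are constants $C_m$ and matrices $W_m$, $B_m$, $P'_m$ such that

$$\mathsf G_0^m\delta_x=C_m\,e^{-x^\top W_mx/2}\,\mathcal N(B_mx,P_m'),$$

where $B_m$ is invertible and $W_m\succ0$ for $m\geq r$. If $\eta\ne0$ is a measure on $\mathbb X^n$ that integrates $e^{-\delta|x|^2}$ for every $\delta>0$, then the normalization of $(\mathsf G_0^m)^{\otimes n}\eta$ tends to $\varphi_0^{\otimes n}$.

*Proof:* The formula is the Kalman recursion from covariance zero. Hence $B_m=A_m\cdots A_1\to0$ and $P'_m\to P$. The quantity $x^\top W_mx$ is the least sum of squared standardized noises that explains $m$ zero measurements from $x$. It increases with $m$, and is positive definite for $m\ge r$ by observability. It is bounded in $m$, because $x$ can be steered to zero in $r$ steps. Dominated convergence gives the last claim. ∎

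### B. Multi-Target Bayes Filter

Survival and detection probabilities are constants $p_S,p_D\in(0,1)$, with complements $q_S,q_D$. The clutter intensity $\kappa$ is continuous and strictly positive on $\mathbb R^d$. There are no births until Section IV-B.

We identify a labeled random finite set with labels in $\{1,\dots,n\}$ with a law on $(\mathbb X\cup\{\dagger\})^n$, where $\dagger$ means absent. One step of the recursion of [1] first lets each target survive and move independently. It then multiplies by

$$\sum_\theta\ \prod_{i:\,x_i\ne\dagger}\begin{cases}q_D,&\theta(i)=0,\\ p_D\,g(z_{\theta(i)}|x_i)/\kappa(z_{\theta(i)}),&\theta(i)>0,\end{cases} \tag{3}$$

and normalizes. Here $\theta$ ranges over assignments of the present targets to measurement indices or to $0$, with no measurement used twice. Formula (3) does not require $\kappa$ to be integrable, so a constant $\kappa$ is allowed.

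For fixed measurements, (3) is bounded above and away from zero. The posterior is therefore continuous in the prior. It is also continuous in the measurement locations. We may thus use repeated measurements, understood as limits of distinct ones.

## III. CONJUGATE FAMILIES AND MEASUREMENT PROGRAMS

### A. The Gaussian GLMB Family

**Definition:** A family of laws on $(\mathbb X\cup\{\dagger\})^n$ is *conjugate* if one step of the recursion maps it into itself for every measurement set. It is *closed* if it is closed in $L^1$.

By continuity, the closure of a conjugate family is conjugate.

**Definition:** With $\varphi_\dagger=\delta_\dagger$, let $\mathcal G$ be the family of laws

$$\int\varphi_{b_1}\otimes\dots\otimes\varphi_{b_n}\ \mu(db),$$

where $\mu$ is any probability on $(\mathbb X\cup\{\dagger\})^n$.

**Remark:** A finitely supported $\mu$ gives a GLMB with Gaussian tracks of covariance $P$. These are dense in $\mathcal G$, since $b\mapsto\varphi_b$ is continuous. Moreover $\mathcal G$ is closed: the mixing laws of a convergent sequence are tight, and any weak limit of them represents the limit. So $\mathcal G$ is the closure of those GLMBs.

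**Remark:** We have $\mathsf F=\int\mathsf G_z\,dz$, so a missed detection is a mixture of detections. One step therefore takes a mixture of Gaussian products with common covariance $P_0$ to such a mixture whose common covariance is the Kalman update of $P_0$. In particular, $\mathcal G$ is conjugate.

### B. Programs

**Definition:** A *program* is a finite sequence of scans. Each scan is *blank*, a *gate*, or *dense*, and the last is dense. A dense scan carries a nonzero, finitely supported positive measure $\nu$ on $\mathbb R^d$. It is a *pin* if $\nu=\delta_0$.

Number the gates $1,\dots,J$. For $S\subseteq\{1,\dots,J\}$, let $\mathsf T_S$ be the composition, in time order, of

- $\sum_z\nu(z)\mathsf G_z$ at each dense scan,
- $\mathsf G_0$ at each gate in $S$,
- $\mathsf F$ at every other scan.

**Lemma 2:** Let a prior $\pi$ have nonzero restriction $\pi^\circ$ to $\mathbb X^n$, and put $\beta=q_D\kappa(0)/p_D$. For any program, the normalization of

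$$\sum_{S_1,\dots,S_n\text{ disjoint}}\beta^{\,J-\sum_i|S_i|}\,(\mathsf T_{S_1}\otimes\dots\otimes\mathsf T_{S_n})\,\pi^\circ \tag{4}$$

is a limit of posteriors obtained from $\pi$.

*Proof:* Supply no measurement at a blank scan, and the single measurement $0$ at a gate. At a dense scan supply $\lceil\Theta\nu(z)\kappa(z)\rceil$ copies of each atom $z$. Let $\Theta\to\infty$.

With $m$ dense scans, the terms of leading order $\Theta^{nm}$ are those in which every target is detected at every dense scan. All targets then survive to the end. The requirement to use different copies replaces powers by falling factorials, which does not change the leading order. Each gate is used by at most one target, and the coefficients for leaving it unused and for using it are in the ratio $\beta:1$. The leading term is thus proportional to (4). ∎

### C. Routing

A *lane* $\alpha$ consists of a source $a_\alpha\in\mathbb X$, a destination $b_\alpha\in\mathbb X$, a weight $\lambda_\alpha>0$, and a set $S_\alpha$ of gates that it visits.

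**Lemma 3:** There is $w>0$, depending only on the kinematic model, with the following property. Let $P_0\succ0$, and take finitely many lanes with sources in a finite set $\mathcal A$ and gates in $\{1,\dots,J\}$. For every $\varepsilon>0$ there are a program with $J$ gates and constants $C_a>0$ such that, for all $a\in\mathcal A$ and all $S$,

$$\Big\|\,C_a\mathsf T_S\,\mathcal N(a,P_0)-w^{|S|}\sum_{\alpha:\ a_\alpha=a,\ S\subseteq S_\alpha}\lambda_\alpha\varphi_{b_\alpha}\Big\|<\varepsilon. \tag{5}$$

We place measurements along smooth curves of size $\Lambda$, traversed in time of order $\tau$. Following a curve costs $O(\Lambda)$ in log-likelihood, which the weights $\nu$ repay. Changing curves costs at least a constant times $\Lambda\tau$, even where the curves cross.

*Proof:* **1) Schedule.** Fix $m\ge r$ and $L>0$, and write $W=W_m$ and $B=B_m$. By an arbitrarily small change of the destinations, assume that the points $HWB^{-1}b_\alpha$ are distinct. Choose $\xi_\alpha$ with $|\xi_\alpha-La_\alpha|\le1$ and with the points $H\xi_\alpha$ distinct. Set $\psi_\alpha(a)=\langle\xi_\alpha,a\rangle-L|a|^2/2$. Then

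$$\psi_\alpha(a)-\psi_\alpha(a_\alpha)\le|a-a_\alpha|-L|a-a_\alpha|^2/2. \tag{6}$$

We let $\tau\to\infty$ through multiples of $r$. Implied constants may depend on everything except $\tau$.

Put $t_j=(j+1)\tau$ for $0\le j\le J+1$. The gates are at $t_1,\dots,t_J$. The remaining times in $[t_0,t_{J+1}]$ form a set $\mathcal I$ of dense scans. The scans before $t_0$ are blank. After $t_{J+1}$ come $\tau$ blank scans and then $m$ pins.

**2) Energy estimates.** Consider one target with initial law $\mathcal N(a,P_0)$, measurements $y=(y_t)_{t\in\mathcal I}$, and zero measurements at the pins. The density of these measurements is $Z_\tau e^{-\mathcal E(a,y)}$, where $Z_\tau$ does not depend on $(a,y)$. The quadratic form $\mathcal E$ is half the least sum of squared standardized noises that reproduces the measurements. The minimizing path $\hat x_t(a,y)$ is the conditional mean, and is linear in $(a,y)$. Its errors in the dynamics and in the measurements are $O(\sqrt{\mathcal E})$.

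By (1), steering from $x$ to $x'$ in $\tau$ steps costs $O((|Dx|^2+|Dx'|^2)/\Lambda)$. Steering $a$ to zero by time $t_0$, and then using (O), gives

$$\mathcal E(a,0)=O(1/\tau),\qquad \hat x_t(a,0)\to0\ \text{ at the gates and at the last scan}. \tag{7}$$

For a smooth curve $\chi:[1,J+2]\to\mathbb R^d$, let $[\chi]=(\chi,\chi',\dots,\chi^{(r-1)})$ and define

$$x_t^\chi=\Lambda D^{-1}[\chi](t/\tau),\qquad y^\chi_t=Hx^\chi_t=\Lambda\chi(t/\tau).$$

Taylor's formula gives $x_t^\chi-Fx^\chi_{t-1}=O(\tau^{r-1})$. Since $Q_r\succ0$, a path can meet $x^\chi$ every $r$ scans, using noises of size $O(\tau^{r-1})$. This costs $O(\Lambda)$ in total. Joining it to zero across the two blank stretches also costs $O(\Lambda)$. Applying (O) to the difference of the paths, we obtain

$$\mathcal E(0,y^\chi)=O(\Lambda),\qquad \hat x_t(0,y^\chi)-x_t^\chi=O(\sqrt\Lambda)\quad(t_0\le t\le t_{J+1}). \tag{8}$$

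These bounds are uniform for $\chi$ bounded in $C^r$.

**3) Choice of curves.** Let $\Sigma_\tau=F^\tau P_0(F^\tau)^\top+Q_\tau$, and define

$$x_\alpha^{\rm in}=\Sigma_\tau(F^{-\tau})^\top\xi_\alpha,\qquad x_\alpha^{\rm out}=F^{-\tau}(I+Q_\tau W)B^{-1}b_\alpha .$$

By (1),

$$\Lambda^{-1}Dx_\alpha^{\rm in}\to\bar Q(F^{-1})^\top H^\top H\xi_\alpha,\qquad \Lambda^{-1}Dx_\alpha^{\rm out}\to F^{-1}\bar QH^\top HWB^{-1}b_\alpha .$$

By (2) and Step 1, each of these two families of limits has distinct positions.

Choose smooth curves $\chi_\alpha$ such that:

- $[\chi_\alpha](1)$ and $[\chi_\alpha](J+2)$ equal these two limits;
- for each gate $j$, $\chi_\alpha(j+1)=0$ exactly when $j\in S_\alpha$;
- curves sharing a gate have distinct first derivatives there;
- apart from shared gates, no two curves have the same position at the same time.

Such curves exist. Prescribe polynomial pieces near the integer times, and join them through configurations of distinct points. These configurations form a connected open set because $d\ge2$.

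We next correct the curves slightly. Since $\|D\|\Lambda^{-1/2}=\tau^{-1/2}$, estimate (8) shows that the linear maps

$$\chi\mapsto\big(\Lambda^{-1}D\hat x_{t_j}(0,y^\chi)\big)_{j=0}^{J+1}$$

converge to $\chi\mapsto([\chi](j+1))_{j=0}^{J+1}$. By Hermite interpolation, the limit is bijective on polynomials of degree less than $r(J+2)$. On that space the maps therefore have bounded inverses for large $\tau$. Adding to $\chi_\alpha$ a polynomial that tends to zero, we obtain a curve $\tilde\chi_\alpha$ whose samples $y^\alpha=y^{\tilde\chi_\alpha}$ satisfy exactly

$$\hat x_{t_0}(0,y^\alpha)=x_\alpha^{\rm in},\qquad \hat x_{t_{J+1}}(0,y^\alpha)=x_\alpha^{\rm out},\qquad H\hat x_{t_j}(0,y^\alpha)=\Lambda\chi_\alpha(j+1)\quad(1\le j\le J). \tag{9}$$

The data depend on $a$ only through $x_{t_0}\sim\mathcal N(F^\tau a,\Sigma_\tau)$. Differentiating their log-density gives $\nabla_a\mathcal E(0,y)=-(F^\tau)^\top\Sigma_\tau^{-1}\hat x_{t_0}(0,y)$. Hence

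$$\mathcal E(a,y^\alpha)=\mathcal E(0,y^\alpha)-\langle\xi_\alpha,a\rangle+\mathcal E(a,0). \tag{10}$$

By Lemma 1 and the Markov property, the conditional mean at the last scan is $B(I+Q_\tau W)^{-1}F^\tau\hat x_{t_{J+1}}$. For $(0,y^\alpha)$ it equals $b_\alpha$. For $(a,y^\alpha)$ it tends to $b_\alpha$, by (7).

**4) Cost of changing lanes.** For some $\delta>0$ and all large $\tau$,

$$|y^\alpha_t-y^{\alpha'}_t|\ge\delta\Lambda/\tau\qquad(\alpha\ne\alpha',\ t\in\mathcal I). \tag{11}$$

Away from shared gates this follows from compactness. At a shared gate, (8) and (9) put both corrected curves within $O(\Lambda^{-1/2})=o(1/\tau)$ of the origin. Nearby, the difference of their derivatives stays close to a fixed nonzero vector. Since $|t-t_j|\ge1$, (11) follows there too.

Let $y_t=y_t^{\alpha_t}$ be a selection of lanes that is not constant. With $N_0$ lanes, choose $rN_0$ consecutive elements of $\mathcal I$ on which it is not constant. Some lane $\alpha$ is selected at least $r$ times in this window. Applying (O) to $\hat x(a,y)-x^{\tilde\chi_\alpha}$ shows that

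$$|y_t-y_t^\alpha|=O\big(\sqrt{\mathcal E(a,y)}+\tau^{r-1}\big)$$

throughout the window. Compare this with (11) at a time when another lane is selected. Since $r\ge2$, we obtain, uniformly over nonconstant selections,

$$\mathcal E(a,y)\ge\delta'\Lambda^2/\tau^2\ge\delta'\Lambda\tau. \tag{12}$$

**5) Gates.** The conditional covariance of the $J$ gate measurements, given the other measurements, does not depend on $(a,y)$. We claim that it tends to a block diagonal matrix with equal, positive definite blocks.

Its inverse is the Hessian, in the gate measurements, of half the sum of squared standardized innovations of the Kalman filter that also observes the gates. On $[t_1,t_{J+1}]$ the gains of this filter converge uniformly to the stationary gain. The response of the innovation $k$ scans after a gate therefore converges to the stationary response. It is bounded by $C\varrho^k$ for some $\varrho<1$. At the pins the response is at most $\varrho^\tau$ times a polynomial in $\tau$. All innovation covariances are at least $R$.

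Since the gates are $\tau$ scans apart, the off-diagonal blocks of the Hessian vanish in the limit. The diagonal blocks tend to a common matrix $\Upsilon\succ0$ determined by the stationary filter. This proves the claim. Put $w=\det(\Upsilon/2\pi)^{1/2}$.

**6) Weights.** At times $t\in\mathcal I\setminus\{t_0\}$, take $\nu=\sum_\alpha\delta_{y_t^\alpha}$. At time $t_0$, give the atom $y^\alpha_{t_0}$ the weight

$$\lambda_\alpha Z_\tau^{-1}\exp\{\mathcal E(0,y^\alpha)-\psi_\alpha(a_\alpha)\}.$$

Let $C_a=e^{-L|a|^2/2}$, and expand $C_a\mathsf T_S\mathcal N(a,P_0)$ over selections. The gates in $S$ multiply the mass of each term by the conditional density of their measurements at zero. This factor is at most $\det(2\pi R)^{-|S|/2}$.

There are $e^{O(\tau)}$ nonconstant selections. By (8) and (12), their total mass is at most $\exp\{O(\Lambda)-\delta'\Lambda\tau\}$, which tends to zero.

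By (7) and (10), the mass of the constant selection $\alpha$, before the gate factor, tends to $\lambda_\alpha e^{\psi_\alpha(a)-\psi_\alpha(a_\alpha)}$. By (7), (9) and Step 5, the gate factor tends to $w^{|S|}$ if $S\subseteq S_\alpha$, and to zero otherwise. In the first case the gate measurements differ from their conditional means by $o(1)$. All conditional covariances involved are bounded, and that of the gate measurements is bounded below. So the final mean still tends to $b_\alpha$.

Finally, the last $m$ scans are detections. The final covariance is therefore as close to $P$ as we wish when $m$ is large, uniformly in $\tau$ and $S$. By (6), the terms with $a\ne a_\alpha$ are as small as we wish when $L$ is large. Choosing $m$ and $L$ first, and $\tau$ last, proves (5). ∎

### D. Selection

Take $\pi^\circ=\bigotimes_i\mathcal N(a_i,P_0)$ in (4), and let $\varepsilon\to0$ in (5). Up to a constant, the result is

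$$\sum_{\boldsymbol\alpha:\ a_{\alpha_i}=a_i\ \forall i}\Omega(\boldsymbol\alpha)\bigotimes_{i=1}^n\varphi_{b_{\alpha_i}},\qquad \Omega(\boldsymbol\alpha)=\prod_{i=1}^n\lambda_{\alpha_i}\prod_{j=1}^J\big(\beta+w\,\#\{i:j\in S_{\alpha_i}\}\big). \tag{13}$$

The gate factors can enforce any list of joint hypotheses.

**Lemma 4:** Fix $\beta\ge0$. Take finitely many hypotheses $c$, with probabilities $\omega_c>0$ and lanes $(c,1),\dots,(c,n_c)$, where $n_c\ge1$. There is a sequence of choices of gates and weights with the following property. After division by a constant independent of $n$ and $\boldsymbol\alpha$, we have $\Omega(\boldsymbol\alpha)\le1$, and

$$\Omega(\boldsymbol\alpha)\to\begin{cases}\omega_c,&\text{if }\boldsymbol\alpha\text{ is an ordering of the lanes of }c,\\0,&\text{if this holds for no }c.\end{cases}$$

*Proof:* For each $(c,i)$, introduce $N$ gates visited by exactly the lanes in

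$$U_{c,i}=\{(c,i)\}\cup\{(c',1):c'\ne c\}.$$

Let $\zeta=e^{-w/(\beta+w)}$. Put $\lambda_\alpha=\omega_c\zeta^{|S_\alpha|}$ for $\alpha=(c,1)$, and $\lambda_\alpha=\zeta^{|S_\alpha|}$ for the other lanes.

Divide by $\zeta(\beta+w)$ for each gate. A gate visited by $k$ targets then contributes

$$\zeta^{k-1}\frac{\beta+wk}{\beta+w}=(1+u)e^{-u},\qquad u=\frac{w(k-1)}{\beta+w}\ge-1.$$

This equals $1$ for $k=1$, and lies in $[0,1)$ otherwise. As $N\to\infty$, only assignments with exactly one target in every $U_{c,i}$ remain.

The constraint for $i=1$ says that exactly one target occupies a first lane, say $(c^*,1)$. The other constraints then put one target on each lane of $c^*$ and none elsewhere. Such an assignment meets all the constraints and has weight $\omega_{c^*}$. ∎

## IV. POSTERIORS OF THE BAYES MULTI-TARGET RECURSION

The assumptions of Section II remain in force.

### A. Recursion Without Births

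**Proposition 1:** Let $\pi_0=\bigotimes_{i=1}^n\mathcal N(a_i,P_0)$ with $P_0\succ0$. Let $\Gamma$ be the group of label permutations $\sigma$ with $a_{\sigma(i)}=a_i$ for all $i$. The following are equivalent:

1. $\pi$ is a limit of posteriors from $\pi_0$, along measurement histories whose lengths tend to infinity;
2. $\pi\in\mathcal G$ and $\pi$ is $\Gamma$-invariant.

In particular, if the means $a_i$ are distinct, the set of these limits is exactly $\mathcal G$.

*Proof:* By Section III-A, the posterior at time $k$ is a mixture of Gaussian products with a common covariance $P_k\to P$. Replacing $P_k$ by $P$ changes it by $o(1)$, uniformly in the data. Since $\mathcal G$ is closed and the recursion commutes with label permutations, 1 implies 2.

For the converse, let $\mathcal R$ be the closure of the set of all posteriors from $\pi_0$. Write

$$\Phi_b=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\bigotimes_i\varphi_{b_{\sigma(i)}}.$$

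First consider a finite mixture $\sum_c\omega_c\Phi_{b_c}$ with every $b_c\in\mathbb X^n$. Give lane $(c,i)$ the source $a_i$ and the destination $b_{c,i}$, and apply Lemma 4 to (13). The assignments that remain are $i\mapsto(c,\sigma(i))$ with $\sigma\in\Gamma$. Lemmas 2 and 3 therefore show that the mixture belongs to $\mathcal R$.

Now allow absent targets. Given $b\in(\mathbb X\cup\{\dagger\})^n$, put $b_i'=A^{-m}b_i$ if $b_i\ne\dagger$, and $b'_i=(h,0,\dots,0)$ otherwise. Apply to $\bigotimes_i\varphi_{b_i'}$ a block of $m$ scans, each consisting of $M$ copies of the origin. Take three limits in turn.

- As $|h|\to\infty$, the weight of associations that detect a distant target vanishes. Each distant target is then present with probability at most $(p_Sq_D)^m/q_S$.
- As $M\to\infty$, the other targets are detected at every scan. Their joint law tends to the product of the $\varphi_{b_i}$.
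- As $m\to\infty$, the distant targets become absent.

The posterior thus tends to $\bigotimes_i\varphi_{b_i}$.

One choice of $(m,M,h)$ serves any finite list of vectors $b_c$. The block has a positive normalizing constant $E_c$ under $\bigotimes_i\varphi_{b'_{c,i}}$, and this constant is unchanged by permuting labels. Start from the member of $\mathcal R$ proportional to $\sum_c(\omega_c/E_c)\Phi_{b'_c}$. The unnormalized recursion is linear, so the resulting posterior is arbitrarily close to $\sum_c\omega_c\Phi_{b_c}$.

By continuity, the same is achieved by actual histories of length at least $m$. These finite mixtures are dense in the $\Gamma$-invariant part of $\mathcal G$, so 2 implies 1. ∎

**Corollary:**

1. A closed conjugate family containing one product of $n$ Gaussians, with distinct means and a common covariance $P_0\succ0$, contains $\mathcal G$. If $P_0=P$, the smallest such family is $\mathcal G$.
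2. Among closed conjugate families with a member under which all $n$ targets are present with positive probability, there is a smallest. It consists of the exchangeable members of $\mathcal G$.

*Proof:* Part 1 follows from Proposition 1 and Section III-A. For part 2, apply Lemma 2 to a program of pins, and then Lemma 1. The family must contain $\varphi_0^{\otimes n}$. Proposition 1, with $\Gamma$ the full symmetric group, shows that it contains every exchangeable member of $\mathcal G$. These members themselves form a closed conjugate family. ∎

### B. Recursion With Poisson Births

Now let targets be born at every scan from a Poisson process whose intensity $\gamma\ne0$ is a finite Gaussian mixture, as in [1]. The scene starts empty. Let $\pi_k$ be the exact posterior with labels discarded. Define

$$\rho=p_Sq_D,\qquad v=\sum_{j\ge0}(\rho\mathsf F)^j\gamma,$$

and let $\Pi$ be the Poisson law with intensity $q_Dv$. This is the steady-state law of the targets that have never been detected.

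For $h\in\mathbb R^d$, write $\bar h=(h,0,\dots,0)$. Given a law $\mu$ on finite subsets of $\mathbb X$, define $\Pi_{\mu,h}$ by the following procedure. Draw a set from $\mu$, replace each of its points $b$ by an independent draw from $\varphi_{b+\bar h}$, and add an independent sample of $\Pi$.

**Proposition 2:** Suppose also that $\kappa$ is integrable and that $\kappa(z)\ge\kappa_0(1+|z|)^{-s}$ for some $\kappa_0,s>0$. Let $\mu$ be any law on nonempty finite subsets of $\mathbb X$, and let $\varepsilon>0$. Then there is a deterministic $h$ such that, for data generated by the model, almost surely

$$\|\pi_k-\Pi_{\mu,h}\|<\varepsilon\quad\text{for infinitely many }k.$$

*Proof:* By approximation, we may assume that $\mu$ gives probability $\omega_c$ to $\{b_{c,1},\dots,b_{c,n_c}\}$ for finitely many $c$. We run a program so far from the birth region that its dense scans support only a bounded mean number of targets.

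**1) Undetected targets far away.** Let

$$E_k=\{x:|x^{(j)}|\le k^{r-j}\text{ for all }j\},\qquad M_h=v(\bar h+E_1)>0.$$

By (1), the probability of moving from any point of $E_k$ into $E_1$ in $k\ge r$ steps is at least $e^{-Ck}$. Since $F\bar h=\bar h$ and $v\ge(\rho\mathsf F)^kv$, it follows, with a larger $C$, that

$$v(\bar h+E_k)\le e^{Ck}M_h\qquad\text{for all }h\text{ and all }k\ge r. \tag{14}$$

As $\kappa$ is integrable, there is a sequence $|h|\to\infty$ with $\kappa(h)\to0$. By (14), along a subsequence $v(\bar h+\cdot)/M_h$ converges vaguely to a measure $\eta$. This measure satisfies $\eta(E_1)\ge1$ and has at most exponential growth. Integrals of continuous functions with Gaussian decay also converge. All limits in $h$ below are along this subsequence.

Since $v$ has moments of all orders, $M_h$ decays faster than any power of $|h|$.

The $v$-mass of states with $|x^{(j)}|>k^{r-j}$ for some $j\ge1$ is $O(e^{-\delta k})$. Indeed, targets of age at least $k$ have mass $O(\rho^k)$. For younger targets, $x^{(j)}$ is a mixture of Gaussians with means $O(k^{r-j-1})$ and variances $O(k^{2(r-j)-1})$. Splitting at $\bar h+E_k$, for fixed $z$ we get

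$$\int g(h+z|x)\,v(dx)\le C_z\min_{k\geq r}\big(e^{Ck}M_h+e^{-\delta k}\big)=O(M_h^{\delta_0}), \tag{15}$$

where $\delta_0>0$ depends only on the model.

**2) Running a program from $\Pi$.** We use the form of the posterior in [3, Thms. 1 and 2]. Call a nonempty set of measurements, at most one per scan, a *track*. Each track has a measure on $\mathbb X\cup\{\dagger\}$. It is obtained by starting from $v$ at the first detection and applying the unnormalized single-target recursion, with the indicated detections and misses.

The posterior is the independent union of $\Pi$ and a detected part. The law of the detected part is proportional to a sum over collections of disjoint tracks. Each term is the product of the track measures, times $\kappa(z)$ for every unused measurement $z$.

Take a program with operators $\mathsf T_S$, and precede it by $\ell+1$ pins. Let $\ell$ be large enough that the total number $m$ of dense scans exceeds $r$ and $r/\delta_0$. Translate all measurements by $h$. At a dense scan supply $\lceil\Theta\nu(z)\kappa(h+z)\rceil$ copies of $h+z$, where

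$$\Theta=(\lambda/M_h)^{1/m}$$

and $\lambda>0$ is fixed. All these multiplicities tend to infinity, by the lower bound on $\kappa$.

Divide the whole sum by the product of $\kappa$ over the measurements in dense scans. Summed over copies, a detection in a dense scan now contributes a factor $O(\Theta)$. An unused gate contributes $\kappa(h)\to0$. There are three kinds of tracks.

- Tracks with fewer than $r$ detections have total mass $O(\Theta^{r-1}M_h^{\delta_0})\to0$, by (15).
- A track with at least $r$ detections has a likelihood with Gaussian decay in $x-\bar h$, where $x$ is the state at its first detection. By (14), such tracks that omit a dense scan have total mass $O(\Theta^{m-1}M_h)\to0$.
- The remaining tracks use every dense scan. Translated back, the total measure of those using exactly the gates $S$ tends to $\lambda C'(p_D/q_D)^{|S|}\,\mathsf T_S\eta_\ell$. Here $\eta_\ell=\mathsf G_0^\ell(g(0|\cdot)\eta)$, and $C'>0$ does not depend on $S$ or $\lambda$.

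The last limit holds in $L^1$, because the output measure depends continuously in $L^1$ on the initial state and its mass has Gaussian decay.

Collections of $n$ tracks have mass at most $C^n/n!$, so we may pass to the limit term by term. Collisions on a copy become negligible, as in Lemma 2. Every gate must be used, so the factors $p_D/q_D$ are common to all terms. Translated back, the unnormalized detected part therefore tends to a constant multiple of

$$\sum_{n\geq0}\frac1{n!}\ \sum_{S_1\uplus\dots\uplus S_n=\{1,\dots,J\}}\ \bigotimes_{i=1}^n\lambda C'\,\mathsf T_{S_i}\eta_\ell . \tag{16}$$

Take the program of Lemma 3 with the single source $0$ and $P_0=P$. Choose $\lambda$ so that $\lambda C'\|\eta_\ell\|$ equals the constant $C_0$ of that lemma. By Lemma 1, $\eta_\ell/\|\eta_\ell\|\to\varphi_0$. So (16) can be made arbitrarily close to the sum over $n$ of $1/n!$ times (13), with $\beta=0$.

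Now use the lanes of Lemma 4, with destinations $b_{c,i}$. The bound $\Omega\le1$ justifies summation over $n$, and the $n_c!$ orderings of hypothesis $c$ cancel the factorial. Choose, in order, the gates, the program, $\ell$ and $h$. We obtain a finite history that takes $\Pi$ to within $\varepsilon/3$ of $\Pi_{\mu,h}$. By continuity, a compact set $\mathcal O$ of histories, of positive Lebesgue measure, takes it to within $\varepsilon/2$.

**3) Recurrence.** Fix an integer $K$, and let $\pi$ be any prior with $\mathbb E_\pi2^{|X|}\le K$. Apply $t$ empty scans. The targets born meanwhile form a Poisson process whose intensity increases to $q_Dv$ as $t\to\infty$. They are independent of the original targets.

The number of original targets is reweighted by a decreasing function, which does not increase $\mathbb E2^{|X|}$. Each of them then remains independently with probability $\delta_t\le\rho^t/q_S$. By convexity, the number $N'$ remaining satisfies $\mathbb E2^{N'}\le1+\delta_tK$. The posterior therefore tends to $\Pi$ in total variation weighted by $2^{|X|}$, uniformly over such priors.

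The likelihood of a history in $\mathcal O$, given an initial set $X$, is bounded by a polynomial in $|X|$. Its mean under $\Pi$ is bounded away from zero. Hence there is $t=t(K)$ such that $t$ empty scans, followed by any history in $\mathcal O$, take every such prior to within $\varepsilon$ of $\Pi_{\mu,h}$.

Under every such prior, this pattern has probability at least some $p(K)>0$. It occurs if all targets die at once, none is born during the pattern, and clutter supplies the measurements. The first event has probability at least $q_S^K$, by Jensen's inequality.

The true number of targets is Poisson with mean at most $\|\gamma\|/q_S$. So the variables $\mathbb E_{\pi_k}2^{|X|}$ have bounded expectations. By Fatou's lemma, almost surely there is an integer $K$ that bounds them infinitely often. For each $K$, apply Lévy's conditional Borel–Cantelli lemma along each residue class of times modulo the length of the pattern. Almost surely, for some $K$, the pattern follows infinitely many times at which that bound holds. ∎

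## V. DEMONSTRATION

Consider the planar constant velocity model of [1], with $p_S=0.99$, $p_D=0.98$ and no births. Extend its constant clutter intensity to the whole plane, and start from independent tracks with distinct means and a common covariance.

*Example 1:* Suppose the posterior is to say that two targets are either both near $b$ or both near $b'$. Send lanes $(1,1)$ and $(1,2)$ to $b$, and lanes $(2,1)$ and $(2,2)$ to $b'$. Target $i$ can enter only $(1,i)$ or $(2,i)$. The gate sets of Lemma 4 are

$$\{(1,1),(2,1)\},\qquad\{(1,2),(2,1)\},\qquad\{(2,2),(1,1)\}.$$

The unwanted assignment $(1,1),(2,2)$ has no target in the second set and two in the third, so it is suppressed. The other unwanted assignment is suppressed in the same way. Exclusion alone has produced almost perfect positive dependence.

By Proposition 1, the filter can likewise conclude that two distant targets are either both present or both absent. It can also approach any law on the $n!$ labelings of $n$ given tracks.

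The next two examples fall outside our assumptions. They show that Proposition 1 does not follow merely from the growth of the number of mixture components.

*Example 2:* Take two targets following a scalar Gaussian random walk, so that $d=r=1$. Consider the laws whose density, when both targets are present, satisfies $\pi(x,y)\ge\pi(y,x)$ for almost all $x<y$. The update preserves this inequality, since (3) is symmetric. Prediction preserves it because the transition density $f$ is totally positive [13]:

$$f(x'|x)f(y'|y)\ge f(y'|x)f(x'|y)\qquad(x<y,\ x'<y').$$

These laws form a closed conjugate family. It contains $\varphi_{a_1}\otimes\varphi_{a_2}$ for $a_1<a_2$, but not $\varphi_{a_2}\otimes\varphi_{a_1}$.

*Example 3:* Take a kinematic model with $p_S=p_D=1$ and no clutter, and the prior of Proposition 1. The sum of the Kalman means does not depend on the association. The sum of the target states therefore always has a Gaussian posterior, and the conclusion of Proposition 1 again fails.

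## VI. CONCLUSION

For Gaussian kinematic models of order and dimension at least two, with deaths, missed detections and everywhere positive clutter, the conjugacy theorem of [1] has a converse. Without births, independent Gaussian tracks with distinct means and a common covariance generate, in the limit, all Gaussian GLMBs at the steady-state covariance. No closed restriction on those laws survives the recursion. With Poisson births and integrable, heavy-tailed clutter, translates of all such unlabeled laws on nonempty sets are approximated along almost every run, on top of the undetected background.

These are statements about exact conjugacy, which must hold for all measurements. The constructions use an unbounded region and very many measurements, and we give no useful bound on recurrence times. They do not preclude good average performance of truncated filters. Clutter confined to a bounded region, as in the experiment of [1], and a classification of all linear Gaussian models remain open.
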